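\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[]{Randomized Kaczmarz can miss\\ the smallest singular vector}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Running Randomized Kaczmarz on $Ax=0$ has been proposed as a way to find vectors with a small Rayleigh quotient. We determine the limits of this idea for a Gaussian starting vector. For large $n$, we construct block diagonal $(n+1)\times n$ matrices with unit rows whose singular values lie in $[1/2,2]$, except for $\sigma_n\le 8/\sqrt{\log\log n}$. With probability tending to 1, \emph{all} iterates are nearly orthogonal to the smallest singular vector. Among matrices with unit rows and $\sigma_{n-1}\ge 1/2$, this size of $\sigma_n$ is optimal up to a constant factor. Over all full rank matrices with $n$ columns, the worst-case probability of ever reaching $\|Ax_k\|/\|x_k\|\le c\,\sigma_n$ is $0$ for $c<\sqrt2$, is $n^{-1/c^2+o(1)}$ for fixed $c>\sqrt2$, and tends to $e^{-1/s}$ for $c=\sqrt{s\log n}$.
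\end{abstract}

\maketitle

\section{Introduction}
Suppose $A\in\R^{m\times n}$, where $m\ge n\ge2$, has nonzero rows $a_1,\dots,a_m$ and singular values $\sigma_1\ge\dots\ge\sigma_n>0$. The Rayleigh quotient
$$Q(x)=\frac{\|Ax\|}{\|x\|},\qquad Q(0):=\infty,$$
takes its minimum $\sigma_n$ at a unit right singular vector $v_n$. Can a solver for linear systems find this vector? Applied to $Ax=0$, the method of Kaczmarz \cite{kac} reads
$$x_{k+1}=x_k-\frac{\langle a_i,x_k\rangle}{\|a_i\|^2}\,a_i.$$
In the randomized version of Strohmer \& Vershynin \cite{sv}, each step independently uses row $i$ with probability $\|a_i\|^2/\|A\|_F^2$. The error for any consistent system $Ax=b$ obeys the same recursion. Steinerberger \cite{st} proved that, for fixed $x_0$ and every right singular vector $v_\ell$,
\begin{equation}\label{eq:mean}
\E\langle x_k,v_\ell\rangle=\left(1-\frac{\sigma_\ell^2}{\|A\|_F^2}\right)^k\langle x_0,v_\ell\rangle.
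\end{equation}
The component along $v_n$ is the slowest on average, and he proposed the iteration as a way to compute vectors with small $Q$. In his experiment, $A$ has unit rows, one tiny singular value and all others of order 1. The iterates quickly line up with $v_n$.

The identity \eqref{eq:mean} has since been extended to momentum \cite{alm}, to other step sizes \cite{cn} and to noisy systems \cite{bergou}; an earlier related estimate is due to Jiao, Jin \& Lu \cite{jjl}. Alderman, Luikart \& Marshall \cite[Remark 1.1]{alm} caution that a signed expectation need not describe a run, and Agaskar, Wang \& Lu \cite{awl} observed that typical and average errors can be far apart. Residual estimates \cite{dd,st2} control the numerator of $Q(x_k)$ but not the denominator. Guarantees from a random start are known for the power method \cite{kw} and for Oja's iteration with small steps \cite{al,jain}, and there are sketching algorithms for $v_n$ \cite{epn,pn}. A Kaczmarz step, in contrast to a small step, is a singular matrix and can destroy a direction for good. We are not aware of an earlier determination of how small $Q(x_k)$ gets in the worst case.

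\section{Results}
\subsection{Summary}
Throughout, $x_0$ is a standard Gaussian vector in $\R^n$ that is independent of the choice of rows. We prove three results.
\begin{enumerate}
\item \S 2.2: the method can fail completely on matrices with unit rows and an arbitrarily large ratio $\sigma_{n-1}/\sigma_n$. In our example, $\sigma_{n-1}\ge1/2$ and $\sigma_n\le 8/\sqrt{\log\log n}$.
\item \S 2.3: the double logarithm is the true threshold. For unit rows and $\sigma_{n-1}\ge1/2$, the method succeeds with probability tending to 1 once $\sigma_n$ is below a small multiple of $1/\sqrt{\log\log n}$.
\item \S 2.4: for arbitrary matrices, a single run is only guaranteed to find $\sigma_n$ up to a factor of order $\sqrt{\log n}$. For a fixed factor $c>\sqrt2$, the worst-case number of independent runs needed is $n^{1/c^2+o(1)}$. For $c<\sqrt2$, no number depending only on $n$ and $c$ is enough.
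\end{enumerate}

\subsection{Missing an Isolated Singular Vector}
We begin with the example.
\begin{theorem}\label{thm:example}
For every sufficiently large $n$, there is a block diagonal matrix $A\in\R^{(n+1)\times n}$ with unit rows and
$$\frac12\le\sigma_{n-1}\le\sigma_1\le2,\qquad 0<\sigma_n\le\frac{8}{\sqrt{\log\log n}},$$
such that, with probability tending to $1$ as $n\to\infty$,
$$|\langle x_k,v_n\rangle|<n^{-1/4}\|x_k\|\quad\text{and}\quad Q(x_k)>\frac12\qquad\text{for all }k\ge0.$$
\end{theorem}
Projecting cyclically onto three nearly parallel planes in $\R^3$ slowly rotates a vector. This is a real version of the geometric phase of Pancharatnam \cite{pan}. We use it to turn the slow direction exactly into a fourth row, which then annihilates it. The required sequence of rows is unlikely, but it has time to appear while the other $n-3$ coordinates are still decaying. This is consistent with \eqref{eq:mean}: the expectation is carried by the rare runs that have avoided the sequence.

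The example is not generic, since it relies on an exact cancellation. However, by Fatou's lemma, the probability that both strict inequalities hold for all $k\le K$ is lower semicontinuous at $A$. For any prescribed number $K$ of steps, the failure therefore persists on an open set of matrices.

\subsection{The Threshold is Sharp}
In Theorem \ref{thm:example}, making $\sigma_n$ small costs an enormous dimension. This cannot be avoided. We write $\angle(x,y)$ for the angle between the lines spanned by $x$ and $y$, with $\angle(0,y)=\pi/2$.
\begin{theorem}\label{thm:threshold}
Let $0<\varepsilon,\gamma\le1$. If $A$ has unit rows, $\sigma_{n-1}\ge\gamma$ and $\sigma_n\le\varepsilon\gamma/20$, then for every $k\ge0$
$$\Pp\big(\sin\angle(x_k,v_n)>\varepsilon\big)\le\Big(1+\frac km\Big)\exp\Big(-\frac{\varepsilon^2}{96\sigma_n^2}\Big)+5\Big(\frac{n}{\varepsilon^2}\Big)^{1/3}\exp\Big(-\frac{\gamma^2k}{6m}\Big).$$
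\end{theorem}
Fix $\varepsilon$ and $\gamma$, and take $k=\lceil4\gamma^{-2}m\log n\rceil$. The right-hand side tends to 0 whenever
$$\sigma_n\le\frac{\varepsilon}{10\sqrt{\log\log n}}.$$
The bound on $\sigma_n$ in Theorem \ref{thm:example} can thus be improved by at most a constant factor. For the parameters of the experiment in \cite{st}, where $n=1000$ and $\sigma_n\approx10^{-4}$, the first term is negligible at this $k$ for, say, $\varepsilon=0.1$.

\subsection{The Worst-Case Rayleigh Quotient}
We now drop all assumptions on row lengths and gaps. For $c\ge1$, let
$$p_n(c)=\inf_A\ \Pp\big(Q(x_k)\le c\,\sigma_n\text{ for some }k\ge0\big),$$
where $A$ ranges over all matrices with $n$ columns and rank $n$.
\begin{theorem}\label{thm:general}
The worst-case probability of success behaves as follows.
\begin{enumerate}
\item If $1\le c<\sqrt2$, then $p_n(c)=0$ for all $n\ge2$.
\item If $c>\sqrt2$, there are $\delta_c,C_c>0$ such that, for all $n\ge n_0(c)$,
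$$\frac{\delta_c}{(\log n)^{3/2}}\;n^{-1/c^2}\le p_n(c)\le5\,(\log n)\;n^{-1/c^2}.$$
The lower bound remains true if only $k\le C_c\,\sigma_n^{-2}\|A\|_F^2\log n$ is allowed.
\item For every $s>0$, we have $\lim_{n\to\infty}p_n\big(\sqrt{s\log n}\big)=e^{-1/s}$.
\end{enumerate}
\end{theorem}
The upper bounds in (2) and (3) come from a diagonal matrix, for which the last coordinate has to outlive almost all the others. The main work is the lower bound in (2). It says that no interaction between the rows, including the cancellation in Theorem \ref{thm:example}, can be worse than this by more than logarithmic factors.

We do not determine the powers of $\log n$ or the exponent at $c=\sqrt2$. Another question also remains. For matrices with $O(n)$ unit rows and no gap assumption, our results place the worst-case factor of a single run between the orders $\sqrt{\log\log n}$ and $\sqrt{\log n}$. Is the smaller one correct?

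\section{Proofs}
\subsection{Notation}
Write $v=v_n$ and $\mu=\sigma_n^2/\|A\|_F^2$, so that $\mu\le1/n$. Let $u_k$ be the normalized row that takes $x_k$ to $x_{k+1}$, and put
$$\Pi_0=I,\qquad\Pi_{k+1}=(I-u_ku_k^T)\Pi_k,\qquad z_k=\Pi_kv,\qquad y_k=\langle z_k,v\rangle.$$
Then $x_k=\Pi_kx_0$ and $\|\Pi_k\|\le1$. We use $\E_k$ for the expectation given $x_0,u_0,\dots,u_{k-1}$. For a nonzero matrix $X$ with $n$ rows, let
$$R(X)=\frac{\|AX\|_F^2}{\|A\|_F^2\,\|X\|_F^2}.$$
Since $\E\,u_ku_k^T=A^TA/\|A\|_F^2$, the matrix $X'=(I-u_ku_k^T)X$ satisfies
\begin{equation}\label{eq:step}
\E\,X'^Tv=(1-\mu)X^Tv,\qquad\E\|X'\|_F^2=(1-R(X))\|X\|_F^2.
\end{equation}
These are the one-step identities of \cite{st,sv}, applied to each column.

We sometimes give row $i$ an independent Poisson clock of rate $\|a_i\|^2$ and use the row whenever its clock rings. The resulting sequence of iterates has the correct law.

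\subsection{Proof of Theorem \ref{thm:example}}
\begin{lemma}\label{lem:block}
For every integer $N\ge5$, there are $0<\lambda<4\pi/(3N)$ and $G\in\R^{4\times3}$ with unit rows such that $G^TG=\diag(\lambda,1+\lambda,3-2\lambda)$ and some sequence of $3N+3$ Kaczmarz steps for $G$ maps all of $\R^3$ to $0$.
\end{lemma}
\begin{proof}
For $0\le\lambda<1$, define $\theta\in[0,\pi/2)$ by $\lambda=\frac32\sin^2\theta$. With $\omega_j=2\pi j/3$, the vectors
\begin{align*}
r_j&=(\sin\theta\cos\omega_j,\ \sin\theta\sin\omega_j,\ \cos\theta),\\
e_j&=(\cos\theta\cos\omega_j,\ \cos\theta\sin\omega_j,\ -\sin\theta),\\
f_j&=(-\sin\omega_j,\ \cos\omega_j,\ 0)
\end{align*}
form an orthonormal basis for each $j\in\mathbb{Z}/3\mathbb{Z}$. Let $G$ have the rows $r_0,r_1,r_2,f_0$. Then $G^TG$ is as stated.

The projection onto $r_{j+1}^\perp$, restricted to $r_j^\perp$, is given in the bases $(e_j,f_j)$ and $(e_{j+1},f_{j+1})$ by
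$$T=\begin{pmatrix}\lambda-\frac12&\frac{\sqrt3}{2}\cos\theta\\[2pt]-\frac{\sqrt3}{2}\cos\theta&-\frac12\end{pmatrix}.$$
This matrix does not depend on $j$, and it has trace $\lambda-1$ and determinant $1-\lambda$. Its eigenvalues are therefore $\rho e^{\pm i\varphi}$, where $\rho=\sqrt{1-\lambda}$ and $\varphi=\arccos(-\rho/2)$. At $\lambda=0$ we have $\varphi=2\pi/3$ and $T^{3N}=I$. In general,
$$\frac{2\pi}{3}-\varphi\ge\cos\varphi+\frac12=\frac{1-\rho}{2}\ge\frac\lambda4.$$
Hence $\varphi=2\pi/3-\pi/(3N)$ at some $\lambda^*\le4\pi/(3N)<1$, and there $T^{3N}=-\rho^{3N}I$. By continuity, we can choose $\lambda\in(0,\lambda^*)$ with $(T^{3N})_{11}=0$.

Now use the rows in the order
$$f_0,\ r_0,\ \underbrace{r_1,r_2,r_0,\ \dots,\ r_1,r_2,r_0}_{N\text{ rounds}},\ f_0.$$
Since $f_0\perp r_0$, the first two steps send every vector to a multiple of $e_0$. The $N$ rounds send $e_0$ to a multiple of $f_0$, and the last step sends $f_0$ to $0$.
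\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:example}]
Take $G$ from Lemma \ref{lem:block} with $N=\lfloor\frac1{10}\log\log n\rfloor$. Let $H$ be a $2\times2$ matrix whose rows are unit vectors at angle $\pi/3$. Its squared singular values are $1/2$ and $3/2$. The diagonal blocks of $A$ are $G$, then $\lfloor(n-3)/2\rfloor$ copies of $H$ and, if $n$ is even, the $1\times1$ block $(1)$. For large $n$, we have $\sigma_n^2=\lambda\le64/\log\log n$, all other squared singular values lie in $[1/2,3]$, and $v$ is the first coordinate vector.

Write $x_k=(x_k',x_k'')$ with $x_k'\in\R^3$. Almost surely, $x_k''\ne0$ for all $k$. Indeed, the first step in a block $H$ almost surely leaves a nonzero vector, and each later step in that block multiplies its length by $1$ or $1/2$.

Run the Poisson clocks up to time $t_0=\frac1{10}\log n$. With probability $1-o(1)$, the rows of $G$ ring at least $t_0$ times. Their successive labels are independent and uniform among four values. Put $\ell=3N+3$, so that $4^\ell\le64\sqrt{\log n}$. The probability that none of the first $\lfloor t_0/\ell\rfloor$ disjoint groups of $\ell$ labels is the sequence from Lemma \ref{lem:block} is at most
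$$\exp\big(-4^{-\ell}\lfloor t_0/\ell\rfloor\big)=o(1).$$
So, with probability $1-o(1)$, we have $x_k'=0$ from time $t_0$ on.

Each copy of $H$ is still untouched at time $t_0$ with probability $e^{-2t_0}=n^{-1/5}$, independently of the other copies and of $x_0$. By Chebyshev's inequality, with probability $1-o(1)$ the untouched blocks ensure $\|x_k''\|^2\ge n^{4/5}/2$ up to time $t_0$. Also, $\sup_k\|x_k'\|^2=\|x_0'\|^2\le\log n$ with probability $1-o(1)$.

On the intersection of these events, and for large $n$, we have $\|x_k'\|^2<n^{-1/2}\|x_k\|^2$ for every $k$. This gives the first inequality, as well as $Q(x_k)^2\ge\frac12(1-n^{-1/2})>\frac14$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:threshold}}
\begin{proof}
We show that $z_k$ stays close to the line through $v$, using an exponential drift argument in the spirit of Hajek \cite{hajek}. We then show that $x_k$ lines up with $z_k$. Put $\sigma=\sigma_n\le1/20$ and $h=\varepsilon^2/4$, and define
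$$V_k=\log\frac{\|z_k\|^2}{y_k^2},\qquad\zeta=\min\{k:V_k>h\}.$$
For $k<\zeta$, we have $\cos^2\angle(z_k,v)=e^{-V_k}\ge3/4$ and $\sin\angle(z_k,v)\le\varepsilon/2$.

\emph{Step 1: one projection.} Fix $k<\zeta$ and set
$$\alpha_i=\langle a_i,v\rangle,\qquad\xi_i=\frac{\langle a_i,z_k\rangle}{\|z_k\|},\qquad\beta_i=\frac{\alpha_i\langle a_i,z_k\rangle}{y_k}.$$
Row $i$ multiplies $\|z_k\|^2$ by $1-\xi_i^2$ and $y_k$ by $1-\beta_i$. Moreover,
$$\sum_i\alpha_i^2=\sum_i\beta_i=\sigma^2,\qquad\sum_i\xi_i^2=Q(z_k)^2,\qquad\beta_i^2\le\frac43\alpha_i^2\xi_i^2\le\frac{\xi_i^2}{8}.$$
In particular $|\beta_i|<1/2$, so $y_{k+1}\ne0$ and $-\log(1-\beta_i)\le\beta_i+\beta_i^2\le\beta_i+\xi_i^2/8$. If row $i$ is used, it follows that
\begin{align}
V_{k+1}-V_k&\le D_i:=2\beta_i-\xi_i^2/2\le3\alpha_i^2,\label{eq:D}\\
\log\frac{\|z_{k+1}\|^2}{y_{k+1}^4}-\log\frac{\|z_k\|^2}{y_k^4}&\le4\beta_i-\xi_i^2/2\le11\alpha_i^2.\label{eq:D2}
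\end{align}
The last inequality in each line uses $|\beta_i|\le\frac2{\sqrt3}|\alpha_i\xi_i|$ and maximizes over $\xi_i$.

\emph{Step 2: $\zeta$ is large.} Let $D^\pm=\sum_i\max(\pm D_i,0)$ and $b=1/(12\sigma^2)$. Then $bD^+\le1/4$ by \eqref{eq:D}, and $D^-\ge-\sum_iD_i=Q(z_k)^2/2-2\sigma^2$. For $s,t$ of the same sign, $(e^s-1)+(e^t-1)\le e^{s+t}-1$. Therefore
$$\sum_i(e^{bD_i}-1)\le(e^{1/4}-1)+(e^{-bD^-}-1).$$
The right-hand side is always less than 1. If $V_k\ge h/2$, then
$$Q(z_k)^2\ge\gamma^2(1-e^{-V_k})\ge\frac34\gamma^2V_k\ge\frac3{32}\gamma^2\varepsilon^2\ge36\sigma^2.$$
In that case $bD^-\ge1$ and the right-hand side is negative. In both cases, $\E_ke^{bV_{k+1}}\le e^{bV_k}+e^{bh/2}/m$. Since $V_0=0$, we obtain $\E e^{bV_{k\wedge\zeta}}\le1+(k/m)e^{bh/2}$ for every $k$. Hence
\begin{equation}\label{eq:zeta}
\Pp(\zeta\le k)\le\Big(1+\frac km\Big)e^{-bh/2}=\Big(1+\frac km\Big)\exp\Big(-\frac{\varepsilon^2}{96\sigma^2}\Big).
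\end{equation}

\emph{Step 3: $x_k$ follows $z_k$.} For $k\le\zeta$, let $w_k$ be the component of $x_k$ orthogonal to $z_k$, and put
$$J_k=\frac{\|w_k\|^2\|z_k\|^2}{y_k^4}\ge\frac{\|w_k\|^2}{\|z_k\|^2}.$$
Let $k<\zeta$. If row $i$ is used, $x_{k+1}$ differs from $w_k-\langle a_i,w_k\rangle a_i$ by a multiple of $z_{k+1}$. Thus $\|w_{k+1}\|^2\le\|w_k\|^2-\langle a_i,w_k\rangle^2$. Since $w_k\perp z_k$, we have $\langle w_k,v\rangle^2\le\|w_k\|^2/4$, and so $\|Aw_k\|^2\ge\frac34\gamma^2\|w_k\|^2$. Combining this with \eqref{eq:D2} and $e^{11\alpha_i^2}\le1+12\alpha_i^2$ gives
$$\E_kJ_{k+1}\le\Big(1-\frac{3\gamma^2}{4m}+\frac{12\sigma^2}{m}\Big)J_k\le\Big(1-\frac{\gamma^2}{2m}\Big)J_k.$$
As $\E J_0=n-1$, it follows that $\E[J_k;\zeta>k]\le ne^{-\gamma^2k/(2m)}=:\varepsilon^2\delta^3$. By Markov's inequality,
$$\Pp\big(\zeta>k,\ \|w_k\|>\tfrac12\varepsilon\delta\|z_k\|\big)\le4\delta.$$
Next, write $x_0=gv+x^\perp$ with $x^\perp\perp v$. Then $x_k=gz_k+\Pi_kx^\perp$, and the standard Gaussian $g$ is independent of $x^\perp$ and of the rows. Its density is at most $1/2$, so
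$$\Pp\big(\zeta>k,\ \|x_k\|\le\delta\|z_k\|\big)\le\delta.$$
If $\zeta>k$ and neither of these two events occurs, then $\sin\angle(x_k,z_k)\le\varepsilon/2$, and so $\sin\angle(x_k,v)\le\varepsilon$. Adding $5\delta$ to \eqref{eq:zeta} proves the theorem.
\end{proof}

\subsection{Proof of Theorem \ref{thm:general}: Upper Bounds}
\begin{proof}
For (1), let $A$ be block diagonal with one $2\times2$ block, whose rows are $(\cos\theta,\pm\sin\theta)$, followed by the identity. For small $\theta>0$, we have $\sigma_n=\sqrt2\sin\theta$. Once the first block has been used, the component of $x_k$ in it is orthogonal to one of its two rows. This component is then zero or has Rayleigh quotient $\sin2\theta=\sqrt2\,\sigma_n\cos\theta$, which exceeds $c\sigma_n$ for small $\theta$. The remaining component is zero or has quotient $1>c\sigma_n$. Success therefore requires the component of $x_0$ in the first block to have quotient at most $c\sigma_n$. The probability of this tends to 0 as $\theta\to0$.

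For (2) and (3), let $\eta=1/\log n\le1/4$ and $\Lambda=(1+\eta)c^2$, and take
$$A=\diag(\sqrt\Lambda,\dots,\sqrt\Lambda,1).$$
Write $x_0=(g_1,\dots,g_n)$. The $i$-th coordinate is set to zero at the first ring $T_i$ of its clock. A vector $(x',y)\in\R^{n-1}\times\R$ with $Q\le c$ satisfies $y\ne0$ and $\eta\|x'\|^2\le y^2$. Success thus implies $\eta U\le g_n^2$, where $U=\sum_{i<n}g_i^2\mathbf 1_{T_i>T_n}$. Put $\beta=1-(1+2\eta^2)^{-1/2}\ge\eta^2/2$. Conditioning on $e^{-T_n}$, which is uniform on $[0,1]$, we find
\begin{align*}
p_n(c)\le\E e^{\eta g_n^2-\eta^2U}&=(1-2\eta)^{-1/2}\int_0^1(1-\beta t^\Lambda)^{n-1}\,dt\\
&\le(1-2\eta)^{-1/2}\,\Gamma(1+1/\Lambda)\,\big(\beta(n-1)\big)^{-1/\Lambda}.
\end{align*}
We have $\Gamma(1+1/\Lambda)\le1$, $\beta(n-1)\ge\eta^2n/4$ and $(1-\eta)/c^2\le1/\Lambda\le1/c^2$. Hence, for all $c\ge1$,
$$p_n(c)\le\Big(1-\frac2{\log n}\Big)^{-1/2}\Big(\frac{4e\log^2n}{n}\Big)^{1/c^2}.$$
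This implies the upper bounds in (2) and (3).
\end{proof}

\subsection{Proof of Theorem \ref{thm:general}: Lower Bounds}
From now on, $A$ is arbitrary and $L=c^2>2$. Call a matrix $X$ with $n$ rows \emph{good} if $X\ne0$ and $R(X)\le L\mu$. For a vector, this means $Q(x)\le c\sigma_n$.

\begin{lemma}\label{lem:stop}
Fix $X_0\ne0$, let $X_k=\Pi_kX_0$, and let $\tau$ be the first $k$ for which $X_k$ is good. Then, for every $k$,
\begin{align}
\E\big[\|X_k\|_F^2;\tau>k\big]&\le(1-\mu)^{Lk}\|X_0\|_F^2,\label{eq:decay}\\
\frac{\|X_0^Tv\|}{\|X_0\|_F}&\le\Pp(\tau\le k)^{1/2}+(1-\mu)^{(L-2)k/2}.\label{eq:overlap}
\end{align}
\end{lemma}
\begin{proof}
By \eqref{eq:step} and $1-L\mu\le(1-\mu)^L$, we have $\E_k\|X_{k+1}\|_F^2\le(1-\mu)^L\|X_k\|_F^2$ on $\{\tau>k\}$. This gives \eqref{eq:decay}. It also shows that $Z_k=(1-\mu)^{-2k}\|X_k\|_F^2$, stopped at $\tau$, is a supermartingale. The vectors $Y_k=(1-\mu)^{-k}X_k^Tv$ form a martingale with $\|Y_k\|^2\le Z_k$. By Cauchy--Schwarz,
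$$\|Y_0\|\le\E\|Y_{k\wedge\tau}\|\le\big(Z_0\,\Pp(\tau\le k)\big)^{1/2}+\E[Z_k;\tau>k]^{1/2},$$
and \eqref{eq:overlap} follows from \eqref{eq:decay}.
\end{proof}

\begin{proof}[Proof of the lower bound in (3)]
Let $L=s\log n$. Fix $t>1/s$ and $\varepsilon>0$, and put $k=\lceil t/\mu\rceil$. Since $\|\Pi_k^Tv\|\le1$ and $\E\|\Pi_k^Tv\|\ge(1-\mu)^k$, we have $\Pp(\|\Pi_k^Tv\|>\varepsilon)\ge(1-\mu)^k-\varepsilon$. Given the rows, $\langle x_k,v\rangle$ is Gaussian with standard deviation $\|\Pi_k^Tv\|$. Hence
$$\Pp(\|x_k\|>\varepsilon^2)\ge(1-\mu)^k-2\varepsilon.$$
By \eqref{eq:decay}, the probability that $\|x_k\|>\varepsilon^2$ while none of $x_0,\dots,x_k$ is good is at most $\varepsilon^{-4}n^{1-st}=o(1)$. Since $\mu\le1/n$, we have $(1-\mu)^k\to e^{-t}$ uniformly in $A$. Let $n\to\infty$, then $\varepsilon\to0$ and $t\to1/s$.
\end{proof}

Applied directly to $x_0$, the bound \eqref{eq:overlap} only gives a probability of order $1/n$. To reach the exponent $1/L$, we follow the entire product $\Pi_k$, as is done for Oja's iteration in \cite{jain}. The key is to replace the factor $(1-\mu)^{-k}$ in the martingale by a random weight that is tied to the observed decay of $\|\Pi_k\|_F$.

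\begin{proof}[Proof of the lower bound in (2)]
Let $\tau$ be the first $k$ for which $\Pi_k$ is good, and set
$$N=\Big\lceil\frac{2\log n}{(L-2)\mu}\Big\rceil,\qquad t=\mu N,\qquad p=\Pp(\tau\le2N),\qquad\bar p=2p+2n^{-2}.$$
Then $(1-\mu)^{(L-2)N/2}\le1/n$ and $t=O_L(\log n)$. Write
$$S_k=\|\Pi_k\|_F^2,\qquad R_k=R(\Pi_k),\qquad q_k=\frac{\|\Pi_k^Tu_k\|^2}{S_k},$$
where quotients by $S_k$ are read as 0 if $S_k=0$. We have
$$S_{k+1}=(1-q_k)S_k,\qquad\E_kq_k=R_k,\qquad0\le q_kS_k\le1.$$

\emph{Step 1: three quantities controlled by $p$.} Let $F_k=\|\Pi_k^Tv\|^2/S_k$. For $k\le N$, apply \eqref{eq:overlap} to the $N$ steps following time $k$, with $\Pi_k$ as the starting matrix. Squaring and averaging gives $\E F_k\le\bar p$. The factors of $\Pi_k$ are symmetric and i.i.d., so $\Pi_k^T$ has the same law as $\Pi_k$. Therefore
\begin{equation}\label{eq:F}
\E\frac{\|z_k\|^2}{S_k}=\E F_k\le\bar p\qquad(k\le N).
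\end{equation}
From $\Pi_{k+1}^Tv=\Pi_k^Tv-\langle u_k,v\rangle\Pi_k^Tu_k$ and $S_{k+1}\le S_k$, we get
$$\E_kF_{k+1}\ge(1-2\mu)F_k+\E_k\big[\langle u_k,v\rangle^2q_k\big].$$
Summing over $k$ and using \eqref{eq:F} yields
\begin{equation}\label{eq:var}
\sum_{k<N}\E\big[\langle u_k,v\rangle^2q_k\big]\le(1+2t)\,\bar p.
\end{equation}

\emph{Step 2: the weight.} Let $j=\lceil\log n\rceil$. Call a step $k<\tau$ \emph{late} if $0<S_k\le2j$. Put $W_0=1$ and, for $k<\tau$,
$$W_{k+1}=\begin{cases}W_k\,(1+\mu q_k/R_k)&\text{if step $k$ is late},\\ W_k/(1-\mu)&\text{otherwise}.\end{cases}$$
Let $\zeta$ be the first $k\le\tau$ with $W_k^LS_k>6n$, and $\zeta=\infty$ if there is none. We claim that
\begin{equation}\label{eq:weight}
\Pp(\zeta<\infty)\le1/n.
\end{equation}
In a late step, $L\mu/R_k\le1$, so $(1+\mu q_k/R_k)^L(1-q_k)\le1$ and $W_k^LS_k$ does not increase. If $\zeta<\infty$, we must therefore have $S_{\zeta-1}>2j$. Since $S_k$ is nonincreasing, it follows that $W_\zeta=(1-\mu)^{-\zeta}$. We also have $S_\zeta\ge2j-1$.

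As for a pure death process, we use the falling factorial $f(x)=\prod_{i=0}^{j-1}(x-i)_+$. It is convex, and $f(x-1)=(1-j/x)f(x)$ for $x\ge j$. If $k<\tau$ and $S_k>2j$, convexity on $[S_k-1,S_k]$ gives $f(S_{k+1})\le(1-jq_k)f(S_k)$. Consequently,
$$\E_kf(S_{k+1})\le(1-jR_k)f(S_k)\le(1-\mu)^{jL}f(S_k).$$
Thus $(1-\mu)^{-jLk}f(S_k)$, stopped as soon as $k=\tau$ or $S_k\le2j$, is a nonnegative supermartingale with initial value at most $n^j$. If $\zeta<\infty$, its value at time $\zeta$ is at least $(W_\zeta^LS_\zeta/2)^j>(3n)^j$. By the maximal inequality, this has probability at most $3^{-j}\le1/n$. This proves \eqref{eq:weight}.

\emph{Step 3: stopping $W_ky_k$.} Let $\nu=\min(\tau,\zeta,N)$ and $B=(6n)^{1/L}$. Note that $|y_k|\le\min(1,S_k^{1/2})\le S_k^{1/L}$. We split $\E[W_\nu y_\nu]$ into three parts.
\begin{itemize}
\item If $\nu=\zeta$, then $|W_\nu y_\nu|\le2W_{\zeta-1}\le2B$. By \eqref{eq:weight}, this contributes at most $2B/n\le5n^{-1/2}$.
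\item If $\nu=\tau<\zeta$, then $|W_\nu y_\nu|\le B$. This contributes at most $Bp$.
\item If $\nu=N<\min(\tau,\zeta)$, then $|W_\nu y_\nu|\le BS_N^{1/2-1/L}$. By Jensen's inequality and \eqref{eq:decay}, this contributes at most $B\big(n(1-\mu)^{LN}\big)^{1/2-1/L}\le3n^{-1/2}$.
\end{itemize}
Altogether,
\begin{equation}\label{eq:stopped}
\E[W_\nu y_\nu]\le Bp+8n^{-1/2}.
\end{equation}

\emph{Step 4: the drift of $W_ky_k$.} We have $y_{k+1}=y_k-\langle u_k,v\rangle\langle u_k,z_k\rangle$ and $\E_ky_{k+1}=(1-\mu)y_k$. If step $k<\nu$ is not late, then $\E_k[W_{k+1}y_{k+1}]=W_ky_k$. If it is late, then $\E_k[\mu q_k/R_k]=\mu$, and so
$$\E_k[W_{k+1}y_{k+1}]=W_ky_k-\frac{\mu W_k}{R_k}\,\E_k\big[\langle u_k,v\rangle\langle u_k,z_k\rangle q_k\big].$$
For a late step $k<\nu$, we have $W_k^2S_k\le B^2S_k^{1-2/L}\le2jB^2$ and $\mu\le R_k$. Hence
$$\E_k\Big[\frac{\mu^2W_k^2}{R_k^2}\langle u_k,z_k\rangle^2q_k\Big]\le\frac{\mu^2}{R_k}W_k^2\|z_k\|^2\le2j\mu B^2\,\frac{\|z_k\|^2}{S_k}.$$
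Now sum the drifts, starting from $W_0y_0=1$. Cauchy--Schwarz over both the index $k$ and the probability space, together with \eqref{eq:F} and \eqref{eq:var}, gives
$$1-\E[W_\nu y_\nu]\le\big((1+2t)\bar p\big)^{1/2}\big(2jtB^2\bar p\big)^{1/2}.$$
Combining this with \eqref{eq:stopped}, we arrive at
$$1\le O_L\big(n^{1/L}(\log n)^{3/2}\big)\,(p+n^{-2})+8n^{-1/2}.$$
For $n\ge n_0(c)$, this forces $p\ge\delta'n^{-1/L}(\log n)^{-3/2}$, where $\delta'>0$ depends only on $c$.

\emph{Step 5: from $\Pi_\tau$ to $x_\tau$.} We finish with a standard fourth moment argument. Condition on rows for which $\tau\le2N$. The vector $x_0$ is still standard Gaussian, so $x_\tau\ne0$ almost surely. Since $\Pi_\tau$ is good, the quadratic form
$$\chi=L\sigma_n^2\|\Pi_\tau x_0\|^2-\|A\Pi_\tau x_0\|^2$$
has nonnegative mean. If it vanishes identically, $x_\tau$ is good. Otherwise, diagonalize it to write $\chi_0=\chi-\E\chi=\sum_i\lambda_i(g_i^2-1)$ with independent standard Gaussians $g_i$. Then
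$$\E\chi_0^4=12\Big(\sum_i\lambda_i^2\Big)^2+48\sum_i\lambda_i^4\le15\,(\E\chi_0^2)^2.$$
H\"older's inequality gives $(\E|\chi_0|)^2\ge\E\chi_0^2/15$. On the other hand, $(\E|\chi_0|)^2=4(\E(\chi_0)_+)^2\le4\,\Pp(\chi_0>0)\,\E\chi_0^2$. Thus $\chi\ge0$, and $x_\tau$ is good, with conditional probability at least $1/60$.

We conclude that, with probability at least $p/60$, some $k\le2N$ has $Q(x_k)\le c\sigma_n$. Since $2N=O_c(\mu^{-1}\log n)$, this proves (2).
\end{proof}

\begin{thebibliography}{99}
\bibitem{awl} A. Agaskar, C. Wang and Y. M. Lu, Randomized Kaczmarz algorithms: exact MSE analysis and optimal sampling probabilities, IEEE GlobalSIP, 2014.
\bibitem{alm} S. Alderman, R. Luikart and N. Marshall, Randomized Kaczmarz with geometrically smoothed momentum, arXiv:2401.09415.
\bibitem{al} Z. Allen-Zhu and Y. Li, First efficient convergence for streaming $k$-PCA: a global, gap-free, and near-optimal rate, FOCS, 2017.
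\bibitem{bergou} E. H. Bergou, S. Boucherouite, A. Dutta, X. Li and A. Ma, Where have all the Kaczmarz iterates gone?, arXiv:2510.08563.
\bibitem{cn} L. Chen and Y. Nakatsukasa, Eigen-componentwise convergence of SGD on quadratic programming, arXiv:2411.06476.
\bibitem{dd} M. Derezi\'nski and X. Dong, How AI settled the complexity of the oldest SGD algorithm, arXiv:2606.29593.
\bibitem{epn} E. Epperly, T. Park and Y. Nakatsukasa, Fast, high-accuracy, randomized nullspace computations for tall matrices, arXiv:2602.16797.
\bibitem{hajek} B. Hajek, Hitting-time and occupation-time bounds implied by drift analysis with applications, Adv. Appl. Probab. 14 (1982), 502--525.
\bibitem{jain} P. Jain, C. Jin, S. Kakade, P. Netrapalli and A. Sidford, Streaming PCA: matching matrix Bernstein and near-optimal finite sample guarantees for Oja's algorithm, COLT, 2016.
\bibitem{jjl} Y. Jiao, B. Jin and X. Lu, Preasymptotic convergence of randomized Kaczmarz method, Inverse Problems 33 (2017), 125012.
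\bibitem{kac} S. Kaczmarz, Angen\"aherte Aufl\"osung von Systemen linearer Gleichungen, Bull. Int. Acad. Polon. Sci. Lett. A 35 (1937), 355--357.
\bibitem{kw} J. Kuczy\'nski and H. Wo\'zniakowski, Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start, SIAM J. Matrix Anal. Appl. 13 (1992), 1094--1122.
\bibitem{pan} S. Pancharatnam, Generalized theory of interference, and its applications, Proc. Indian Acad. Sci. A 44 (1956), 247--262.
\bibitem{pn} T. Park and Y. Nakatsukasa, A fast randomized algorithm for computing an approximate null space, arXiv:2206.00975.
\bibitem{st} S. Steinerberger, Randomized Kaczmarz converges along small singular vectors, SIAM J. Matrix Anal. Appl. 42 (2021), 608--615; arXiv:2006.16978.
\bibitem{st2} S. Steinerberger, Approximate solutions of linear systems at a universal rate, arXiv:2207.03388.
\bibitem{sv} T. Strohmer and R. Vershynin, A randomized Kaczmarz algorithm with exponential convergence, J. Fourier Anal. Appl. 15 (2009), 262--278.
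\end{thebibliography}

\end{document}
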